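# The price of nonlinear confounding for long-term causal effects: sharp rates for honest intervals at the linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Goffrier, Maystre and Gilligan-Lee (2023) estimate a long-term causal effect through a mediator that is confounded by a latent Gaussian variable with nonzero mean. They extend their linear model by letting the confounder enter the treatment and the mediator through polynomials that vanish at zero, the first of them invertible. We determine the cost of this extension when the degree is unrestricted and the effect and confounder mean are bounded.

Suppose the data come from a linear model with nonzero confounding coefficients. Among confidence intervals valid over the extended model, the smallest expected length from $n$ samples is
$$\exp\Big(-(1+o(1))\sqrt{\tfrac12\log n}\Big).$$
In particular, no method attains a polynomial rate uniformly. A known bound on the $s$-th derivative of the treatment coupling changes $\frac12$ to $\frac s2$. We also find how the exponent depends on the treatment noise $\sigma$ when $\log(1/\sigma)=O(\sqrt{\log n})$. Under invertibility alone, the threshold for improving on the order $\sigma^2$ of their bias is $\exp((4+o(1))\log^2(1/\sigma))$ samples.

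## 1 Introduction

Experiments often end before the outcome of interest can be measured. Observational records last longer, but may be confounded. A common remedy is to learn the effect of a treatment $X$ on a short-term mediator $M$ from an experiment, and the effect $a$ of $M$ on the outcome $Y$ from the records.

Van Goffrier et al. (2023), hereafter VMG, showed that the second step is possible in a linear model even when one latent variable $W$ confounds $X$, $M$ and $Y$. They also considered a partial linear model, in which $W$ acts on $X$ through an invertible polynomial $d$ and on $M$ through a polynomial $\epsilon$. Their bias expression for that model is of the order of the treatment noise variance. Could a better method remove this bias and keep the $n^{-1/2}$ accuracy of the linear case?

We show that it cannot when the degrees are unrestricted, even if the truth is exactly linear. A rapidly oscillating coupling can imitate Gaussian noise while shifting the causal effect. Invertibility of $d$ limits the quality of this imitation. The resulting rate is slower than every power of $n$ and faster than every power of $\log n$.

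Our contributions, under the assumptions of Section 3.1, are:

1. A root-$n$ estimator for the linear model that has no pole of the kind found by VMG (Proposition 1).
2. Polynomial models that cannot be distinguished from a given linear model but have a different causal effect (Theorem 2).
3. A matching upper bound at the linear model, including the constant in the exponent, with no regularity assumed of $\epsilon$ (Theorems 3 and 4).
4. The sample-size threshold for improving on the small-noise bias (Corollary 5).

## 2 Related work

**Long-term effects under latent confounding.** Athey et al. (2019) combine the two data sources through surrogates. Imbens et al. (2022) allow persistent confounding by using sequential outcomes as proxies. Recent identification results rely on proxies (Guo et al., 2026), instruments (Liu and Ghassami, 2026) or exclusion restrictions (Kawato, 2026). The closest work is VMG, to whom we owe the model and the use of the confounder's mean. We know of no published lower bound for their partial linear model.

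**Errors in variables.** The treatment is a noisy measurement of the confounder. Linear Gaussian errors-in-variables models with free intercepts are not identified (Reiersøl, 1950), whereas most nonlinear ones are (Schennach and Hu, 2013). Our construction starts from Reiersøl's ambiguity. Hiding a perturbation at high frequency is standard in deconvolution, where Gaussian noise leads to logarithmic rates (Fan, 1991). Our upper bound can be viewed as a stability result for Cramér's (1936) decomposition theorem when one summand lies on a monotone curve.

**Moment matching.** Diakonikolas et al. (2017) and Wu and Yang (2020) use Gaussian quadrature and Hermite expansions to build nearly indistinguishable distributions, and we borrow both tools. Chen et al. (2022) construct piecewise-linear maps with weights $m^{O(m)}$ whose pushforwards approximately match $m$ Gaussian moments. We need a smooth periodic map with the right exponential constant. Lemma 7 matches $2m-1$ moments exactly with slope $e^{2m+O(\sqrt m)}$.

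**Honest intervals.** Requiring coverage on a large class and measuring length on a submodel follows Cai and Low (2004). Luo and Gao (2024) study this question under contamination. Our interval uses the neighbourhood construction of Donoho (1988); the work lies in bounding its length.

## 3 Methods

We first define the model classes and the rate. A warm-up then reduces the error in $a$ to two measures of the nonlinearity of $d$. The lower and upper bounds follow, with their longer proofs in the appendices.

### 3.1 Setting up the problem

The partial linear confounded-mediator model is
$$W\sim\mathcal N(\mu,1),\quad X=d(W)+u_X,\quad M=cX+\epsilon(W)+u_M,\quad Y=aM+bW+u_Y.\tag{1}$$
The noises are centred Gaussians, independent of each other and of $W$, with unknown positive variances $\sigma_X^2,\sigma_M^2,\sigma_Y^2$. The unit variance of $W$ is a normalisation. As in VMG, an experiment has supplied $c$, and the long-term effect is $ac$. We observe $n$ independent copies of $(X,M,Y)$ and write $Z=M-cX$.

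Fix $K>0$ and an integer $s\ge1$, and let $J=[-K-2,K+2]$. We use two classes.

- $\mathcal M_s$ consists of the models (1) with $|a|,|\mu|\le K$, with $\epsilon$ measurable, and with $d$ nondecreasing and $d(0)=0$. If $s\ge2$, we also require $d\in C^s(J)$ and $|d^{(s)}|\le K$ on $J$.
- $\mathcal P_s\subset\mathcal M_s$ consists of those in which $d$ and $\epsilon$ are polynomials vanishing at zero and $d$ is strictly increasing. If $s\ge2$, we also require $|\epsilon^{(s)}|\le K$ on $J$.

Up to the sign of $W$ and the bounds on $a$ and $\mu$, the class $\mathcal P_1$ is the model of VMG's Section 3.6. We use the same letter for a model and its observed law. An interval is *honest* over a class if it covers $a$ with probability at least $0.95$ in every member.

Length is measured at a linear model $P_\sigma$ with $d(w)=d_0w$ and $\epsilon(w)=\epsilon_0w$. Its parameters $a_0,b_0,d_0,\epsilon_0,\mu_0,\sigma_{M,0},\sigma_{Y,0}$ are fixed, while its treatment noise $\sigma_X=\sigma\in(0,1]$ may depend on $n$. **We assume throughout that**
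$$d_0>0,\qquad b_0\epsilon_0\mu_0\ne0,\qquad |a_0|,|\mu_0|<K,\qquad \log(1/\sigma)=O(\sqrt{\log n}).\tag{2}$$

Put
$$L=\tfrac12\log n,\qquad \ell=\log(1/\sigma),\qquad F(x)=x-s\min(\ell,x/2).$$
Let $y$ be the positive root of $yF(y)=sL$. Explicitly,
$$y=\begin{cases}\min\Big\{\frac12\big(\ell+\sqrt{\ell^2+2\log n}\big),\ \sqrt{\log n}\Big\},&s=1,\\[4pt] \frac12\big(s\ell+\sqrt{s^2\ell^2+2s\log n}\big),&s\ge2.\end{cases}\tag{3}$$
For fixed $\sigma$, this gives $y=\sqrt{(s/2)\log n}+O(1)$.

### 3.2 Warm-up: the linear model without a pole

VMG use the instrument $M-(c+\widehat{\epsilon/d})X$, where $\widehat{\epsilon/d}=(\bar M-c\bar X)/\bar X$. Their estimator has a pole at $d_0\sigma_M^2=c\epsilon_0\sigma_X^2$. The instrument simplifies to $M-(\bar M/\bar X)X$, so $c$ cancels from it. Making use of $c$ removes the pole.

For a random variable $S$, define
$$D(S)=\mathbb E[S]\operatorname{Cov}(X,Z)-\mathbb E[X]\operatorname{Cov}(S,Z).$$
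Let $T=d(W)$, and regress $W$ on $T$:
$$W=\alpha+\beta T+U,\qquad \mathbb EU=\operatorname{Cov}(U,T)=0,\qquad \tau^2=\operatorname{Var}U.\tag{4}$$

**Proposition 1.** *In model (1), suppose that $0<\operatorname{Var}T<\infty$ and $\operatorname{Var}Z<\infty$. Then*
$$D(Y)-aD(M)=b\big(\alpha\operatorname{Cov}(X,Z)-\mathbb E[X]\operatorname{Cov}(U,Z)\big).\tag{5}$$
*In a fixed linear model $P_\sigma$, the right side vanishes and $D(M)=-\mu_0d_0\sigma_{M,0}^2\neq0$. The sample version of $D(Y)/D(M)$ is then root-$n$ consistent for $a_0$, including at the pole.*

*Proof.* The map $D$ is linear, and $D(X)=D(u_X)=D(u_Y)=0$. Hence $D(T)=0$ and $D(Y-aM)=bD(\alpha+U)$, which is (5). In the linear model, $\alpha=U=0$ and
$$D(M)=D(Z)=\mu_0d_0\epsilon_0^2-\mu_0d_0(\epsilon_0^2+\sigma_{M,0}^2).$$
The delta method gives the last claim. ∎

The question is now how large $\alpha$ and $\tau$ can be while the data still look Gaussian.

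### 3.3 A partial linear model that passes for a linear one

An informal calculation at fixed $\sigma$ explains the rate. The $k$-th moment of a residual of size $\tau$ is visible while $\tau^k>n^{-1/2}$. To imitate $k$ Gaussian moments, the residual must reach a height of about $\tau\sqrt{2k}$, but only with probability about $e^{-k}$. Monotonicity or smoothness keeps it near that height on an interval of length about $\tau^{1/s}$. Solving $\tau^k=n^{-1/2}$ and $\tau^{1/s}=e^{-k}$ gives $\tau=e^{-\sqrt{sL}}$.

The next theorem constructs such an imitation.

**Theorem 2.** *Assume (2) and fix $\zeta>0$. For all large $n$ there is a model $Q_n\in\mathcal P_s$ such that*
$$|a(Q_n)-a_0|=e^{-(1+\zeta)y},\qquad \mathrm{TV}(Q_n^{\otimes n},P_\sigma^{\otimes n})\to0.$$
*Its couplings converge in $C^s(J)$ to the linear ones, and its treatment noise variance is $\sigma^2+O(e^{-(1+\zeta)y})$.*

The proof is in Appendix B.1. It follows that every estimator errs by at least $\frac12e^{-(1+\zeta)y}$, with probability at least $\frac12-o(1)$, under one of these two models.

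### 3.4 An honest interval and its length

Let $\rho(P,Q)=\sup_A|P(A)-Q(A)|$, where $A$ ranges over intersections of two half-spaces in $\mathbb R^3$. The next result shows that the exponent in Theorem 2 cannot be improved, even using the larger class.

**Theorem 3.** *Assume (2). If $Q_n\in\mathcal M_s$ and $\rho(Q_n,P_\sigma)\le n^{-1/2+o(1)}$, then*
$$|a(Q_n)-a_0|\le e^{-(1-o(1))y}.$$

The proof is in Appendix B.2. To turn it into an interval, let $\hat P_n$ be the empirical law of a sample from $P$. Our sets have shatter coefficient at most $(n+1)^8$, so the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives
$$\Pr\{\rho(\hat P_n,P)\ge t\}\le8(n+1)^8e^{-nt^2/32}.$$
Let $t_n=O(\sqrt{\log n/n})$ make the right side equal to $1/(20n)$.

> **Algorithm 1: Honest interval for the effect of $M$ on $Y$**
>
> **Input:** The experimental coefficient $c$, the observational sample, $K$ and $s$.
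>
> 1. Retain the models $Q\in\mathcal M_s$ with $\rho(Q,\hat P_n)<t_n$.
> 2. Return the smallest closed interval containing their values $a(Q)$, or $\{0\}$ if none is retained.

The algorithm does not use $\sigma$. All the laws have densities, so a countable dense family of pairs $(a(Q),Q)$ gives the same interval, which is therefore measurable. We make no claim of computational efficiency.

**Theorem 4.** *Assume (2), and let $\mathcal P_s\subseteq\mathcal C\subseteq\mathcal M_s$. Then*
$$\inf_{I\ \mathrm{honest\ over}\ \mathcal C}\mathbb E_{P_\sigma}|I|=e^{-(1+o(1))y},$$
*and Algorithm 1 attains this rate. For fixed $\sigma$, the rate is $\exp\big(-(1+o(1))\sqrt{(s/2)\log n}\big)$.*

*Proof.* Algorithm 1 retains the true model with probability at least $1-1/(20n)$, so it is honest. When it retains $P_\sigma$, every retained model is within $2t_n$ of $P_\sigma$, and Theorem 3 bounds the length. Otherwise the length is at most $2K$, which contributes $O(1/n)$ to its expectation.

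Conversely, take $Q_n$ from Theorem 2. Under $P_\sigma$, any honest interval contains both $a_0$ and $a(Q_n)$ with probability at least $0.9-o(1)$. Its expected length is therefore at least $(0.9-o(1))e^{-(1+\zeta)y}$, for every fixed $\zeta>0$. ∎

## 4 Examples

### 4.1 Small treatment noise

VMG's partial linear bias is of order $\sigma_X^2$. Under invertibility alone, the threshold for improving on this order is superpolynomial in $1/\sigma$.

**Corollary 5.** *Let $s=1$ and $\sigma\to0$, with the other parameters of $P_\sigma$ fixed as in (2).*

1. *Fix $\zeta>0$ and let $n\le\exp(4\log^2(1/\sigma))$. There are two models in $\mathcal P_1$, both with $\sigma_X=(1+o(1))\sigma$, such that every estimator errs by more than $\sigma^{2+\zeta}$ with probability at least $\frac12-o(1)$ under one of them.*
2. *If $\log n\sim\lambda\log^2(1/\sigma)$ for a fixed $\lambda>4$, then at $P_\sigma$ Algorithm 1 has expected length*
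$$\sigma^{(1+\sqrt{1+2\lambda})/2+o(1)}=o(\sigma^2).$$

*Proof.* For the first part it suffices to take $n=\lfloor e^{4\ell^2}\rfloor$, for which $y=(2+o(1))\ell$. Theorem 2, applied with $\zeta/4$, gives a separation of $\sigma^{2+\zeta/2+o(1)}$. This is $o(\sigma^2)$ and eventually exceeds $2\sigma^{2+\zeta}$. The second part follows from (3) and Theorem 4. ∎

### 4.2 Larger experiments and non-invertible couplings

Two variants of the construction are verified at the end of Appendix B.1.

First, an experiment reveals the distribution of $Z$ as well as $c$. This does not help. For $\mathcal C=\mathcal M_s$ or $\mathcal C=\mathcal P_1$, Theorem 4 remains true if the interval may also use a short-term experiment of any finite size.

Second, invertibility is essential. If $d$ may be any polynomial vanishing at zero, then the expected length of an honest interval at a fixed $P_\sigma$ does not tend to zero.

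## 5 Conclusion

Allowing invertible polynomial confounding of unrestricted degree changes the attainable accuracy at a confounded linear model from $n^{-1/2}$ to $\exp(-(1+o(1))\sqrt{\frac12\log n})$. A bound on any fixed derivative improves only the constant in the exponent. The upper bound concerns length at linear models, and we have not determined the worst-case rate over all of $\mathcal M_s$. The lower bound uses polynomials whose degree may grow with $n$, so it does not apply under a known bound on the degree.

## Appendix A. Hermite algebra

Write $\gamma(f)=\mathbb Ef(N)$ for a standard normal $N$. The orthonormal Hermite polynomials satisfy
$$xh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1},\qquad h_i(x)^2\le2e^{x^2/2}.\tag{6}$$
The inequality is Cramér's (Abramowitz and Stegun, 1964, 22.14.17). By the recurrence, the coefficients of $h_i$ are at most $e^{O(i\log (i+1))}$ in absolute value.

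**Lemma 6.** *There is an absolute constant $C$ such that:*

1. *$h_j(x)^2\ge e^{2j}/(C\sqrt j)$ whenever $j\ge1$ and $|x|\ge2\sqrt j$.*
2. *For large $m$, there is a polynomial $p$ of degree $m$ with $\gamma(p^2)=1$ and $\gamma\big((x-2\sqrt m)^2p^2\big)\le C\sqrt m$.*

*Proof.* For the first part, take $x\ge2\sqrt j$ by symmetry. The ratios $r_i=\sqrt i\,h_i(x)/h_{i-1}(x)$ satisfy $r_1=x$ and $r_{i+1}=x-i/r_i$. The decreasing sequence $q_i=\sqrt j+\sqrt{j-i}$ satisfies $q_i=2\sqrt j-i/q_i$. By induction, $r_i\ge q_i$ for $i\le j$. Thus
$$h_j(x)^2\ge\frac{j^j}{j!}\prod_{i=1}^j\big(1+\sqrt{1-i/j}\big)^2.$$
Since $\int_0^1\log(1+\sqrt{1-t})\,dt=\frac12$, the product is at least $e^j/4$. Stirling's formula gives the claim.

For the second part, let $k=\lceil\sqrt m\rceil$ and $p=k^{-1/2}\sum_{m-k<i\le m}h_i$. In the Hermite expansion of $\sqrt k(x-2\sqrt m)p$, four boundary coefficients are $O(\sqrt m)$. The remaining $k-2$ equal $\sqrt i+\sqrt{i+1}-2\sqrt m=O(1)$. The required squared norm is therefore $O(m/k+1)$. ∎

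**Lemma 7.** *For $m\ge2$, put $B=2\sqrt m+1$. There is a smooth $1$-periodic function $\psi$ with $\psi(0)=1$ and $|\psi|\le B$ such that*
$$\int_0^1f(\psi(\vartheta))\,d\vartheta=\gamma(f)\quad\text{for all polynomials $f$ of degree at most }2m-1.$$
*For each fixed $k$, it satisfies $\|\psi^{(k)}\|_\infty\le e^{2km+O(\sqrt m)}$.*

*Proof.* We join the nodes of a quadrature rule by smooth ramps. A fixed-point argument makes the rule compensate exactly for the ramps.

Fix a smooth $S:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $\mathbf x\in[-B,B]^m$, with $x_{m+1}=x_1$, define
$$\nu_{\mathbf x}(f)=\frac1m\sum_{i=1}^m\int_0^1f\big(x_i+(x_{i+1}-x_i)S(v)\big)\,dv.$$
Let $t=(8Bm\,e^{B^2/2})^{-1}$ and $\Lambda=\gamma-t\nu_{\mathbf x}$. For $\deg p<m$, (6) and Cauchy–Schwarz give
$$t\nu_{\mathbf x}(p^2)\le\frac{\gamma(p^2)}{4B},\qquad |\gamma(xp^2)|\le2\sqrt m\,\gamma(p^2).$$
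Hence $\Lambda(pq)$ is an inner product on polynomials of degree below $m$.

Let $\pi$ be the monic polynomial of degree $m$ that is $\Lambda$-orthogonal to this space. Multiplication by $x$ modulo $\pi$ is self-adjoint, so $\pi$ has simple real roots $x_1'<\dots<x_m'$. They depend continuously on $\mathbf x$. Let $l_i$ be their Lagrange polynomials. Division by $\pi$ gives the Gaussian quadrature formula
$$\Lambda(f)=\sum_iw_if(x_i')\quad(\deg f\le2m-1),\qquad w_i=\Lambda(l_i^2)>0.$$
Moreover,
$$|x_i'|=\frac{|\Lambda(xl_i^2)|}{\Lambda(l_i^2)}\le\frac{2\sqrt m+1/4}{1-1/(4B)}\le B.$$
By Brouwer's theorem, we may choose $\mathbf x$ with $\mathbf x'=\mathbf x$.

Let $\psi$ stay at $x_i$ for time $w_i$, then move to $x_{i+1}$ along $S$ in time $t/m$. The period is $\sum_iw_i+t=1$, and the average of $f(\psi)$ is $\Lambda(f)+t\nu_{\mathbf x}(f)=\gamma(f)$. Also
$$\|\psi^{(k)}\|_\infty\le2B\|S^{(k)}\|_\infty(m/t)^k,\qquad m/t=e^{2m+O(\sqrt m)}.$$
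Finally, $\psi$ has mean $0$ and mean square $1$, so $|\psi|$ takes the value $1$. A shift and, if needed, a change of sign give $\psi(0)=1$. ∎

## Appendix B. Proofs of the lower and upper bounds

Throughout, $n$ is large. Constants $C$ may depend on $K$, $s$, $c$, the fixed parameters of $P_\sigma$ and the implied constant in (2). Set $m=\lfloor L/(2y)\rfloor$. By (2) and (3),
$$y\asymp m\asymp F(y)\asymp\sqrt L,\qquad F(y)=2sm+O(1).\tag{7}$$
We also use the fact that $F(x)/x$ is nondecreasing for $x>0$.

### B.1 Proof of Theorem 2

Let $y'=(1+\zeta)y$ and $\theta=\pm e^{-y'}$, with the sign chosen below. Put $V=Y-(a_0+\theta)M$. The vector $(X,Z,V)$ is an invertible linear function of the data.

**Step 1: a second representation of $P_\sigma$.** We seek a representation in law
$$(X,Z,V)=\mathbf vW+\boldsymbol\eta(1-N)+\mathbf u,\qquad \mathbf v=(d_1,\epsilon_1,b),\quad\boldsymbol\eta=(\eta_1,\eta_2,0).\tag{8}$$
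Here $W\sim\mathcal N(\mu,1)$, $N\sim\mathcal N(0,1)$ and the three noises in $\mathbf u$ are independent. Matching the means and off-diagonal covariances of $P_\sigma$ requires
$$\begin{aligned}d_1b&=\operatorname{Cov}(X,V),&\epsilon_1b&=\operatorname{Cov}(Z,V),&d_1\epsilon_1+\eta_1\eta_2&=\operatorname{Cov}(X,Z),\\ b\mu&=\mathbb EV,&d_1\mu+\eta_1&=\mathbb EX,&\epsilon_1\mu+\eta_2&=\mathbb EZ.\end{aligned}$$
At $\theta=0$, a solution is $(d_1,\epsilon_1,b,\mu,\eta_1,\eta_2)=(d_0,\epsilon_0,b_0,\mu_0,0,0)$. The Jacobian determinant there is $-2d_0\epsilon_0b_0^2\ne0$. The right sides move by $O(|\theta|)$ uniformly in $\sigma$, so the inverse function theorem gives a solution within $O(|\theta|)$ of this point.

Match the variances by setting
$$\sigma_X^2=\operatorname{Var}X-d_1^2-\eta_1^2,\quad\sigma_M^2=\operatorname{Var}Z-\epsilon_1^2-\eta_2^2,\quad\sigma_Y^2=\operatorname{Var}V-b^2.$$
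The last two converge to positive constants. For the first, put $b'=b_0-\theta(cd_0+\epsilon_0)$. Then
$$d_1^2=(d_0\epsilon_0-\eta_1\eta_2)\frac{\operatorname{Cov}(X,V)}{\operatorname{Cov}(Z,V)}=(d_0\epsilon_0-\eta_1\eta_2)\frac{d_0b'-\theta c\sigma^2}{\epsilon_0b'-\theta\sigma_{M,0}^2},$$
so
$$\sigma_X^2=\sigma^2-\theta\,\frac{d_0(d_0\sigma_{M,0}^2-c\epsilon_0\sigma^2)}{b_0\epsilon_0}+O(\theta^2).$$
Choose the sign of $\theta$ so that the linear term contributes nonnegatively. Its coefficient is bounded away from zero when $\sigma$ is below a small constant, and otherwise $\sigma^2$ dominates. In both cases,
$$\sigma_X^2\ge(\sigma^2+|\theta|)/C.\tag{9}$$

**Step 2: replacing $N$ by a bounded variable.** Take $\psi$ from Lemma 7. Let $Q'$ be the law (8) with $N$ replaced by $\Psi=\psi(\Theta)$, where $\Theta$ is an independent uniform variable on $[0,1]$.

The covariance $\Gamma$ of $\mathbf vW+\mathbf u$ dominates $\mathbf v\mathbf v^\top+\operatorname{diag}(0,\sigma_M^2,\sigma_Y^2)$, which is uniformly positive definite. Thus $\kappa^2=\boldsymbol\eta^\top\Gamma^{-1}\boldsymbol\eta=O(\theta^2)$. After an affine change of coordinates, $Q'$ and $P_\sigma$ are product laws that differ in one factor. That factor is the law of $N'+\kappa\Psi$ or of $N'+\kappa N$, where $N'$ is an independent standard normal.

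Relative to the standard normal, the first has density $\sum_j\kappa^j\mathbb E[\Psi^j]h_j/\sqrt{j!}$. The second has the analogous density, which is at least $(1+\kappa^2)^{-1/2}$. Using Lemma 7 and $(\mathbb EN^j)^2\le j!$, we get
$$\chi^2(Q'\|P_\sigma)\le C\sum_{j\ge2m}\frac{\kappa^{2j}(\mathbb E\Psi^j-\mathbb EN^j)^2}{j!}\le C(\kappa B)^{4m}\le n^{-1-\zeta+o(1)}.\tag{10}$$

**Step 3: generating the phase from $W$.** Let $g$ be the density of $\mathbf vW+\mathbf u$. Given $\mathbf vW+\mathbf u=o$, the variable $W$ is normal with some mean $\bar w(o)$ and variance $\varsigma^2$, where
$$\varsigma^{-2}=1+d_1^2/\sigma_X^2+\epsilon_1^2/\sigma_M^2+b^2/\sigma_Y^2.$$
Put $\omega=\sqrt L/\varsigma$. Let $Q$ be the model (1) with $a=a_0+\theta$, the parameters of Step 1, and
$$d(w)=d_1w+\eta_1(1-\psi(\omega w)),\qquad\epsilon(w)=\epsilon_1w+\eta_2(1-\psi(\omega w)).$$
Both functions vanish at zero.

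Write $o_\vartheta=o-\boldsymbol\eta(1-\psi(\vartheta))$, and let $\varphi_\varsigma$ be the $\mathcal N(0,\varsigma^2)$ density. Substituting $w=(\vartheta+k)/\omega$ shows that the density of $(X,Z,V)$ under $Q$ at $o$ is
$$\int_0^1g(o_\vartheta)\sum_{k\in\mathbb Z}\frac1\omega\,\varphi_\varsigma\Big(\frac{\vartheta+k}\omega-\bar w(o_\vartheta)\Big)\,d\vartheta.$$
By Poisson summation, the sum is uniformly $1+O(e^{-2\pi^2\varsigma^2\omega^2})=1+O(n^{-9})$. Replacing it by $1$ gives the density of $Q'$. Hence $\mathrm{TV}(Q,Q')=O(n^{-9})$. Together with (10), this gives $\mathrm{TV}(Q^{\otimes n},P_\sigma^{\otimes n})\to0$.

By (9), $1\le\omega\le\exp(\min(\ell,y'/2)+o(\sqrt L))$. By Lemma 7 and (7), the periodic parts of $d$ and $\epsilon$, and their first $s$ derivatives, are therefore bounded by
$$\exp\big(-F(y')+F(y)+o(\sqrt L)\big)\le\exp\big(-\zeta F(y)+o(\sqrt L)\big)\to0.$$
In particular, $d'\ge d_0/2$ everywhere.

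**Step 4: polynomials.** Fix $n$. Choose polynomials $p_k$ and $q_k$ within $1/k$ of $\sqrt{d'}$ and $\epsilon$ in $C^s([-k,k])$. The polynomials $\int_0^wp_k^2$ and $q_k(w)-q_k(0)$ vanish at zero, and the first is strictly increasing. They converge to $d$ and $\epsilon$ in $C^s$ on compact sets.

The noise is nondegenerate, so conditioning on $W$ and applying dominated convergence shows that the observed laws converge to $Q$ in total variation. A sufficiently large $k$ gives $Q_n$. ∎

**Variants for Section 4.2.** For the first variant, replace $\eta_2(1-N)$ in (8) by the constant $\eta_2$. This removes the terms $\eta_1\eta_2$ and $\eta_2^2$ from Step 1. Steps 1–3 go through with $\epsilon(w)=\epsilon_1w+\eta_2$, and $Z$ has exactly the same law under $Q$ and $P_\sigma$. In Step 4, approximate $\epsilon$ pointwise off zero by polynomials vanishing at zero. The resulting models lie in $\mathcal M_s\cap\mathcal P_1$, and their distance from $Q$ is as small as we wish. Given $c$, an experiment supplies only independent copies of $Z$, so no prescribed finite number of experimental samples separates the models.

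For the second variant, fix a small $\theta\ne0$ and replace all of $\boldsymbol\eta(1-N)$ by $\boldsymbol\eta$. Step 1 then represents $P_\sigma$ exactly, with effect $a_0+\theta$ and affine couplings. Approximating both couplings pointwise off zero by polynomials vanishing at zero gives an indistinguishable alternative for every $n$.

### B.2 Proof of Theorem 3

Write $Q=Q_n$, $a=a(Q)$ and $V=Y-aM$. Unmarked expectations and parameters refer to $Q$. Call a quantity *negligible* if it is bounded by $e^{-L+o(L)}$, uniformly in the auxiliary variables. Multiplication by $e^{o(L)}$ preserves negligibility.

**Step 1: truncation and transforms.** Under $P_\sigma$, the vector $(X,Z,V)$ is Gaussian with bounded mean and covariance. Under $Q$, each coordinate therefore lies in a fixed interval with probability at least $\frac12$. It follows that $\sigma_X$, $\sigma_M$ and $b^2+\sigma_Y^2$ are bounded.

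For $R=C\sqrt L$ with $C$ large, the probability $Q(|d(W)|>R)\le2Q(|X|>R)$ is negligible. The same holds for $\epsilon$. We may thus clip both functions to $[-R,R]$. This preserves monotonicity and $d(0)=0$. It also leaves $d$ unchanged on $J$, since otherwise monotonicity would give $Q(|d(W)|>R)\ge1/C$.

The joint distribution functions of any two of $X,Z,V$ now differ negligibly between the two laws. For a smooth function $f$ of such a pair, integrate by parts on $[-L^{3/4},L^{3/4}]^2$. The two integrals over this square differ by at most $CL^{3/2}\rho(Q,P_\sigma)\|f\|_{C^2}$, with the norm taken on the square. Its complement has probability at most $e^{-L^{3/2}/C}$ under both laws, and Cauchy–Schwarz controls the integral there.

Applying this to polynomials of degree at most two shows that all means and covariances differ negligibly. Apply it also to $f=e^{z_1X+z_2V}$, where $|\operatorname{Re}z_i|\le C$ and $|\operatorname{Im}z_i|\le e^{C\sqrt L}$. Here $\|f\|_{C^2}\le e^{CL^{3/4}}$ and $\mathbb E|f|^2\le e^{C\sqrt L}$. If $(X^\circ,V^\circ)$ is Gaussian with the mean and covariance that $(X,V)$ has under $Q$, we obtain
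$$\mathbb Ee^{z_1X+z_2V}-\mathbb Ee^{z_1X^\circ+z_2V^\circ}\quad\text{is negligible.}\tag{11}$$

**Step 2: second moments.** We have $\operatorname{Cov}(T,\epsilon(W))=\operatorname{Cov}(X,Z)\to d_0\epsilon_0\ne0$. Since $\operatorname{Var}X$ and $\operatorname{Var}Z$ are bounded, $1/C\le\operatorname{Var}T\le C$. Thus $\alpha$ and $\beta\ge0$ in (4) are bounded, and $\tau^2=1-\beta^2\operatorname{Var}T\le1$.

Next, $|b|\ge1/C$. Under $Q$, both $\mathbb EV$ and $\operatorname{Cov}(V,Z)$ are $O(|b|)$. Under $P_\sigma$, they equal $\mu_0b'$ and $\epsilon_0b'+(a_0-a)\sigma_{M,0}^2$, where $b'=b_0+(a_0-a)(cd_0+\epsilon_0)$. If $b\to0$ along a subsequence, then $b'\to0$ and $a\to a_0$, contradicting $b_0\ne0$.

Put $\Delta=|\alpha|+\tau+e^{-L/2}$. We claim that
$$|a-a_0|\le C\Delta,\qquad\sigma_X^2\le\sigma^2+C\Delta.\tag{12}$$
By Proposition 1, $D(V)$ is $O(|\alpha|+\tau)$ under $Q$ and equals $(a-a_0)\mu_0d_0\sigma_{M,0}^2$ under $P_\sigma$. This proves the first bound.

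For the second, (4) gives $\operatorname{Cov}(V,X)=b\beta\operatorname{Var}T$ and $\operatorname{Cov}(V,Z)=b\beta\operatorname{Cov}(X,Z)+O(\tau)$. Hence
$$\operatorname{Cov}(V,X)\operatorname{Cov}(X,Z)=\operatorname{Var}T\cdot\operatorname{Cov}(V,Z)+O(\tau).$$
The three covariances are within $O(\Delta)$ of $b_0d_0$, $d_0\epsilon_0$ and $b_0\epsilon_0$. So $\operatorname{Var}T=d_0^2+O(\Delta)$, and subtracting from $\operatorname{Var}X$ proves (12).

**Step 3: removing the noise.** Let $\xi$ be real, with $|\xi|\le e^{C\sqrt L}$ and $\sigma_X|\xi|\le L^{1/4}$. For complex $|z|\le1$, put $z_1=i\xi-\beta z$ and $z_2=z/b$. Then
$$\mathbb Ee^{i\xi T+zU}=e^{-z\alpha-\sigma_X^2z_1^2/2-\sigma_Y^2z_2^2/2}\;\mathbb Ee^{z_1X+z_2V}.$$
The prefactor has modulus at most $e^{C\sqrt L}$. The same identity relates $(X^\circ,V^\circ)$ to independent Gaussians $T^\circ,U^\circ$ with the means and variances of $T,U$. By (11) and Cauchy's estimate in $z$,
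$$\mathbb E[e^{i\xi T}U^k]-\mathbb E[e^{i\xi T^\circ}]\,\tau^k\gamma(x^k)\quad\text{is negligible for }0\le k\le C\sqrt L.\tag{13}$$
Here we used $k!=e^{o(L)}$. Taking $k=0$ also shows that the Kolmogorov distance between $T$ and $T^\circ$ tends to zero.

**Step 4: large residuals persist.** Write $U=r(W)$, where $r(w)=w-\alpha-\beta d(w)$.

*Claim.* Suppose that $|w_*|\le K+1$, $|r(w_*)|\ge A>0$ and $0<\kappa<1$. Put $\lambda=\min(A,1)^{1/s}$. Within distance $\lambda$ of $w_*$, there is an interval of length $\kappa\lambda/C$ on which $|r|\ge(1-\kappa)A$.

For $s=1$, the function $r(w)-w$ is nonincreasing. Take the interval of length $\kappa\lambda$ immediately to the left of $w_*$ if $r(w_*)>0$, and to the right otherwise.

For $s\ge2$, let $A'\ge A\ge\lambda^s$ be the maximum of $|r|$ on $[w_*,w_*+\lambda]$. On this interval, the Taylor polynomial of degree $s-1$ approximates $r$ within $C\lambda^s$, and its derivative approximates $r'$ within $C\lambda^{s-1}$. Equivalence of norms on polynomials of degree below $s$, rescaled to the interval, gives $|r'|\le CA'/\lambda$. An interval next to a maximiser proves the claim.

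The density of $W$ is bounded below on $J$, so the interval in the claim has probability at least $\kappa\lambda/C$.

**Step 5: the intercept.** Since $d(0)=0$, we have $r(0)=-\alpha$. Let $\bar\tau=\max(\tau,e^{-y})$. Apply Step 4 at zero with $\kappa=\frac12$, and (13) with $\xi=0$. Since $\alpha$ is bounded, for every fixed $k$ we get
$$|\alpha|^{2k+1}\le C_k\,\mathbb EU^{2k}\le C_k'\,\bar\tau^{2k}.$$
Thus $|\alpha|\le C_k''\,\bar\tau e^{y/(2k+1)}$ for every fixed $k$, and so
$$\Delta\le\bar\tau e^{o(\sqrt L)}.\tag{14}$$
By (12), it remains to prove that $\tau\le e^{-(1-o(1))y}$. Suppose instead that, along a subsequence and for some fixed $\zeta\in(0,1)$,
$$\tau=e^{-y'},\qquad0\le y'\le(1-\zeta)y.$$

**Step 6: every window contains a large residual.** Put
$$\Psi=U/\tau,\qquad\delta=\sigma_X+\tau^{1/s},\qquad\delta'=\delta L^{-1/4}.$$
Then $\delta'\ge e^{-C\sqrt L}$ and $\delta'\to0$. Also $\tau^{-(2m+2)}\le e^{(1-\zeta)L+o(L)}$. For any polynomial $f$ of degree at most $2m+2$ with coefficients bounded by $e^{o(L)}$, (13) therefore gives
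$$\mathbb E[e^{i\xi T}f(\Psi)]=\mathbb E[e^{i\xi T^\circ}]\,\gamma(f)+O(e^{-\zeta L/2}),\qquad|\xi|\le1/\delta'.\tag{15}$$

Let $\chi(v)=\big(\sin(v/4)/(v/4)\big)^4$. Both $\chi(v)$ and $v^2\chi(v)$ are integrable, with bounded Fourier transforms supported in $[-1,1]$. For $t$ between the quartiles of $T^\circ$, set $S=(T-t)/\delta'$ and $S^\circ=(T^\circ-t)/\delta'$. Then
$$\mathbb E\chi(S^\circ)\asymp\delta',\qquad\mathbb E[(S^\circ)^2\chi(S^\circ)]\le C\delta'.$$
Take $p$ from Lemma 6. Fourier inversion in (15) yields
$$\mathbb E[\chi(S)p(\Psi)^2]\ge\frac{\delta'}C,\qquad\mathbb E\Big[\chi(S)p(\Psi)^2\Big(S^2+\frac{(\Psi-2\sqrt m)^2}{\sqrt m}\Big)\Big]\le C\delta'.$$
The weight $\chi(S)p(\Psi)^2$ is nonnegative. Hence there is a point $w_t$ with
$$|d(w_t)-t|\le C\delta',\qquad|r(w_t)/\tau-2\sqrt m|\le Cm^{1/4}.\tag{16}$$

This point satisfies $|w_t-\mu|\le1$. Indeed, if $w_t<\mu-1$, monotonicity gives $Q(T\ge t-C\delta')\ge Q(W\ge\mu-1)>0.84$. By Step 3, that probability is at most $\frac34+o(1)$. The other side is symmetric.

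**Step 7: counting the large residuals.** Let $j=m-\lceil m^{4/5}\rceil$. Since $2\sqrt m-2\sqrt j\ge m^{3/10}$, (16) gives $r(w_t)\ge A:=\tau(2\sqrt j+1)$. Apply Step 4 with $\kappa=1/(2\sqrt j+1)$. Within distance $3\sqrt m\,\delta$ of $w_t$, we find an interval of probability at least $\tau^{1/s}/(C\sqrt m)$ on which $|r|\ge2\sqrt j\,\tau$.

Choose values of $t$ spaced $m\delta$ apart between the quartiles. There are at least $1/(Cm\delta)$ of them. If there are two or more, then $\tau\le\delta\le C/m$, and hence $\beta\ge1/C$. By (16),
$$w_t=\alpha+\beta d(w_t)+r(w_t)=\alpha+\beta t+O(\sqrt m\,\delta).$$
The points $w_t$ are thus at least $m\delta/C$ apart, and their intervals are disjoint. Using Lemma 6, and (15) with $\xi=0$, we conclude that
$$\frac{\tau^{1/s}}{Cm^{3/2}\delta}\le Q(|\Psi|\ge2\sqrt j)\le C\sqrt j\,e^{-2j}\,\mathbb Eh_j(\Psi)^2=e^{-2m+o(m)}.$$

Since $\delta=\sigma_X+\tau^{1/s}$, this implies $\tau^{1/s}\le\sigma_Xe^{-2m+o(m)}$. By (12) and (14), $\sigma_X\le\max(\sigma,\sqrt\tau)\,e^{o(\sqrt L)}$. Taking logarithms gives
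$$F(y')\ge2sm-o(\sqrt L)=F(y)-o(\sqrt L).$$
On the other hand, $F(y')\le(y'/y)F(y)\le(1-\zeta)F(y)$. This contradicts $F(y)\asymp\sqrt L$ and completes the proof. ∎
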